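# Community Detection by Belief Propagation from Order-One Random Messages Above the Spin-Glass Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is normally started from random messages, but its published guarantees at the detectability threshold of sparse block models concern linearized or specially initialized versions. We analyze the nonlinear Potts BP of Shi, Liu and Zhang, with parallel updates, bounded weights and any constant mean degree above one. The temperature is strictly above the spin-glass temperature, and the global field is assumed to stabilize the color proportions. The initial messages are independent, with a law that does not depend on the number of nodes $n$. For two colors they may be uniformly random; for more colors a small fixed spread suffices. If the signal eigenvalue $s$ satisfies $|s|<1$, BP converges to the paramagnetic fixed point. If $s>1$ and a non-degeneracy condition holds, the noise dies out and leaves a Gaussian seed. This seed grows to order one in $(\frac12+o(1))\log n/\log s$ iterations, and we determine the law of the marginals as it does so. With a suitable temperature, BP from such a start therefore detects communities throughout the Kesten–Stigum region of the symmetric block model, and of the sparse Gaussian mixture with clipped weights.

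## I. Introduction

Finding groups in a sparse weighted network is a basic problem of inference. The cavity method predicts that belief propagation solves it down to the Kesten–Stigum threshold [2–4]. For two equal groups in the unweighted model, no algorithm succeeds below this threshold [5].

The published guarantees at the threshold concern other algorithms. These count paths [6], diagonalize the non-backtracking matrix [7–9], or linearize BP [10]. Nonlinear BP is known to be optimal for two groups when it is given an informative start [11]. Most recently, Hopkins, Hua, Mohanty, Rajaraman and Steurer showed that a rounded non-backtracking eigenvector is such a start [12]. For uninformative starts, the closest results are those of Coja-Oghlan, Mossel and Vilenchik [13], who treat tiny perturbations on regular planted 3-colorable graphs, and of Li, Fan and Wei [14], who treat approximate message passing on a dense Gaussian matrix.

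The obstacle is well known [15]. Random messages have correlation of order $n^{-1/2}$ with the planted partition. Amplifying this correlation takes more iterations than the graph remains tree-like. During that time it has to be followed underneath nonlinear noise that is initially $\sqrt n$ times larger.

Shi, Liu and Zhang [1], building on Zhang and Moore [16], proposed to run BP at the inverse temperature $\beta^*$ of the spin-glass transition, which can be computed from the data. Their simulations indicate that this does not overfit and that it reaches the threshold.

In this work we show that this choice of temperature also removes the obstacle. For $\beta<\beta^*$, noise near the paramagnetic point contracts, while the signal can still grow. We follow BP from order-one random messages through the collapse of the noise and the growth of the signal. We assume bounded weights, parallel updates and a stabilizing global field. With three or more colors we also need the initial noise to decay on the tree, which holds if its spread is a small constant. We do not treat the endpoint $\beta=\beta^*$, and we do not prove convergence to a retrieval fixed point.

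Section II describes the algorithm, states the theorem and proves it from five lemmas. Section III applies it to block models and Gaussian mixtures, and Sec. IV concludes. The longer derivations are in the appendices.

## II. Method

The $n$ nodes carry planted labels $x_i\in\{1,\dots,r\}$, in $r\ge2$ groups of equal size. Independently for each pair, an edge with weight in $d\omega$ is present with probability $\Lambda_{x_ix_j}(d\omega)/n$. Here $\Lambda_{xy}$ equals $\Lambda_{\rm in}$ if $x=y$ and $\Lambda_{\rm out}$ otherwise. Both are fixed finite measures of **bounded support**. We call the weighted graph $G$, put
$$\Lambda=\frac{\Lambda_{\rm in}+(r-1)\Lambda_{\rm out}}r,\qquad \Lambda'=\frac{\Lambda_{\rm in}-\Lambda_{\rm out}}r,$$
and assume that the mean degree $c=\Lambda(\mathbb R)$ exceeds $1$. The algorithm uses $q\ge2$ colors, and $q$ need not equal $r$.

### A. Belief propagation algorithm

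We write messages as fields in $E=\{h\in\mathbb R^q:\sum_th_t=0\}$, with norm $|h|=\max_th_t-\min_th_t$. The corresponding probability vector is $\psi_t(h)\propto e^{h_t}$. Let $f_\omega(h)$ be the projection onto $E$ of the vector with entries $\log(1+(e^{\beta\omega}-1)\psi_t(h))$. With parallel updates, the equations of [1] are
$$\begin{aligned}
h_{k+1}(i\to j)&=\sum_{l\in\partial i\setminus j}f_{\omega_{li}}(h_k(l\to i))-\lambda m_k,\\
H_{k+1}(i)&=\sum_{l\in\partial i}f_{\omega_{li}}(h_k(l\to i))-\lambda m_k,\\
m_{k+1}&=\frac1n\sum_i\psi(H_{k+1}(i))-\psi(0),
\end{aligned}\tag{1}$$
with $m_0=0$. The marginals are $\psi(H_k(i))$. We leave the strength $\lambda$ of the global field free and discuss it in Sec. III C.

Let $\eta=(e^{\beta\omega}-1)/(e^{\beta\omega}+q-1)$ and $\tau=\tanh(\beta\sup|\omega|/2)<1$. The map $f_\omega$ is bounded and has bounded derivatives. Moreover
$$f_\omega(0)=0,\qquad Df_\omega(0)=\eta I,\qquad |f_\omega(h)-f_\omega(h')|\le\tanh(\beta|\omega|/2)\,|h-h'|,\tag{2}$$
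where the last bound is Birkhoff's contraction theorem [17]. Define
$$\rho=\int\eta^2d\Lambda,\qquad s_d=\int\eta^d\,d\Lambda',\qquad s=s_1,\qquad a=\int\eta\,d\Lambda-\frac\lambda q .$$
Near the paramagnetic point $h=0$, one iteration multiplies the noise variance by $\rho$, the planted signal by $s$, and an imbalance of the colors by $a$. The function $\rho(\beta)$ is increasing, and $\rho(\beta^*)=1$ defines the spin-glass point. Throughout we assume
$$0<\rho<1,\qquad |a|<1.\tag{3}$$
We fix $\theta<1$ larger than $\sqrt\rho$, $\tau$ and $|a|$, and also larger than $|s|$ when $|s|<1$.

*Density evolution* is the following map $T$ on families $(\pi^x)_{x\le r}$ of laws on $E$. The law $(T\pi)^x$ is that of $\sum_jf_{\omega_j}(h_j)-\lambda m$. Here $(y_j,\omega_j)$ is a Poisson process of intensity $\Lambda_{xy}/r$, the $h_j\sim\pi^{y_j}$ are independent, and $m=r^{-1}\sum_y\int\psi\,d\pi^y-\psi(0)$. Iterating $T$ amounts to running BP on the labeled Poisson tree.

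The initial messages are independent of each other and of $G$, with a common law $\pi_0$ that does not depend on $n$. By an *initial law* we mean that $\psi(h_0)$ has a permutation-invariant density, bounded above and below on a convex subset of the simplex and zero elsewhere. The uniform law is an example.

The laws $\pi_k=T^k\pi_0$ do not depend on $x$ and have $m=0$. We call $\pi_0$ *decaying* if $\pi_k\to\delta_0$ weakly. We call it *narrow* if it is supported in $|h|\le\varepsilon_0$, where $\varepsilon_0>0$ is a sufficiently small constant depending on the parameters but not on $n$.

Let $\mathcal A=\{A\in E^r:\sum_xA_x=0\}$, with $|A|=\max_x|A_x|$, and write $\delta_A=(\delta_{A_x})_x$.

**Lemma 1.**

(a) *If $q=2$, every initial law is decaying. For any $q$, every narrow law is decaying. For a decaying law and $k\ge1$, the $L^p$ norm of $\pi_k$ is at most $K_p\theta^k$ for every $p$. For a narrow law $K_1=O(\varepsilon_0)$.*

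(b) *Let $1<\theta_1<s$. There is $\alpha_*>0$ such that the following holds while $s^j|A|\le\alpha_*$. The family $T^j\delta_A$ has means $s^jA+O(s^{2j}|A|^2)$ and $L^p$ norms at most $K_ps^j|A|$. Computed on the same tree, $T^j\delta_A$ and $T^{j+1}\delta_{A/s}$ differ by $O(\theta_1^j|A|)$ in $L^2$.*

The proof is in Appendix A. Since $T$ is Lipschitz in the quadratic Wasserstein distance, part (b) shows that
$$\Pi(A)=\lim_{j\to\infty}T^j\delta_{s^{-j}A}\tag{4}$$
exists, uniformly on bounded sets of $\mathcal A$. It satisfies $T\Pi(A)=\Pi(sA)$, so $\Pi$ parametrizes the unstable manifold of density evolution.

### B. Existence of the retrieval state

**Theorem.** *Assume bounded weights, $c>1$, condition (3), and a decaying initial law.*

(i) *If $|s|<1$, then for each $\varepsilon>0$, with high probability, $\max_e|h_k(e)|\le n^\varepsilon\theta^k$ for all $k\ge1$.*

(ii) *Let $s>1$. Assume that $\pi_0$ is narrow, or that*
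$$s_d\ne0\quad\text{for all }d\ge1\quad(\text{only odd }d\text{ if }q=2).\tag{5}$$
*Then there are numbers $\nu_n=n^{o(1)}$, bounded away from zero, and a standard Gaussian vector $A\in\mathcal A$, independent of $G$ and defined on an enlarged probability space, with the following property. Put $\alpha_k=\nu_nn^{-1/2}s^k$. For every $K$, every sequence $k_n\to\infty$ and every bounded Lipschitz $F$,*
$$\max_{k\ge k_n,\ \alpha_k\le K}\left|\frac1n\sum_iF(x_i,H_k(i))-\frac1r\sum_x\int F(x,\cdot)\,d\Pi^x(\alpha_kA)\right|\longrightarrow0$$
*in probability.*

Since $K$ is arbitrary, part (ii) extends into the fully nonlinear regime. It also gives a stopping rule.

**Corollary 1.** *In case (ii), fix a small $\varepsilon>0$. Stop at the first $k\ge\log\log n$ with $n^{-1}\sum_i|\psi(H_k(i))-\psi(0)|\ge\varepsilon$. With high probability this happens at $k=(\frac12+o(1))\log n/\log s$, and the average marginals of some two planted groups then differ by $\Omega(\varepsilon)$. If $q=r$, colors drawn from the marginals have overlap $\Omega(\varepsilon)$ with the planted partition.*

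*Proof.* For small $A'\in\mathcal A$, Lemma 1(b) shows that $\psi-\psi(0)$ has mean $A'_x/q+O(|A'|^2)$ under $\Pi^x(A')$, and $L^2$ norm $O(|A'|)$. Hence the rule stops when $|\alpha_kA|$ is of order $\varepsilon$, which gives the first two claims.

For $q=r$, the sums $\sum_xA_{x,\sigma(x)}$ average to zero over permutations $\sigma$, and they all vanish only if $A=0$. Their maximum is therefore $\Omega(|A|)$. ∎

### C. The non-backtracking operator

A state is a pair $(h,m)$, usually written $h$, and $\Phi$ denotes the map (1). We use the sup norm and
$$\|(h,m)\|^2=n^{-1}\sum_e|h(e)|_2^2+|m|_2^2 .$$
The *defects* of a sequence of states $Y_k$ are $\Phi(Y_k)-Y_{k+1}$. We write $X\lesssim Y$ if, for each fixed $\varepsilon>0$, $X\le n^\varepsilon Y$ with high probability. Constants $C$ and $\delta>0$ may change from line to line.

We use four standard facts. Each holds with high probability, for radii and times $j\le\kappa\log n$ with $\kappa$ a small constant. For the exploration estimates behind the first two, see [8].

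**(F1)** Degrees are at most $\log n$, and every ball of radius $j$ contains at most one cycle. The number of non-backtracking walks of length $j$ from any node is $\lesssim C^j$.

**(F2)** The balls around two given nodes are disjoint trees of size at most $n^{1/10}$ with probability $1-O(n^{-2/3})$. On this event their law has density $1+O(n^{-2/3})$ relative to independent Poisson trees.

Call a function of a node *local* if it depends only on the marked ball of radius $j$, and is bounded by $C^j$ times a fixed power of the number of walks of length at most $j$. By Chebyshev's inequality, the averages of polylogarithmically many local functions are all within $n^{-1/4}$ of their tree expectations.

**(F3)** For fixed $\gamma>0$, any $v\le n^{1-\gamma}$ nodes span at most $v(1+C_\gamma/\log n)$ edges. Indeed, the expected number of such sets with $v+j$ edges is at most $C^v(Cv/n)^j$.

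**(F4)** In either norm, $j$ iterations amplify initial differences and defects by a factor $\lesssim C^j$. Also $\|D\Phi(h)-D\Phi(h')\|\lesssim\|h-h'\|_\infty$.

For the first claim in (F4), let $N$ be the unweighted non-backtracking matrix. By (2),
$$|\Delta h_j|\le N^j|\Delta h_0|+|\lambda|\sum_{i<j}|\Delta m_i|N^{j-1-i}\mathbf 1.$$
Row and column sums are controlled by (F1). The feedback through $m$ involves only the averages of $N^i\mathbf 1$, which are at most $C^{i+1}$ by (F2).

Let $\varphi_0=1,\varphi_1,\dots,\varphi_{r-1}$ be an orthonormal basis of functions of a uniform label. Define
$$(Bz)(i\to j)=\sum_{l\in\partial i\setminus j}\eta_{li}z(l\to i),\qquad \chi_b(i\to j)=\varphi_b(x_i),$$
$$y_{b,j}(z)=\frac1n\sum_{l\to i}\varphi_b(x_i)\,\eta_{li}\,(B^jz)(l\to i).$$
The linearization of $\Phi$ at zero acts on each color as
$$\mathcal L(z,m)=\big(Bz-\lambda m\chi_0,\ (y_{0,0}(z)-\lambda m)/q\big).$$

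Fix $R=\lfloor\kappa\log n\rfloor$ with $\kappa$ small. If $s>1$, put
$$u_b=s^{-R}B^R\chi_b,\qquad v_b=s^{-R-1}y_{b,R},\qquad Pz=\sum_{b\ge1}u_b\,v_b(z),$$
where $Pz$ has $m$-component zero. If $|s|<1$, put $P=0$. In both cases let $\mathcal K=\mathcal L-sP$.

**Lemma 2.** *For fixed $\gamma>0$, uniformly over operators $\mathcal E_j$ of norm at most $n^{-\gamma}$,*
$$\|(\mathcal K+\mathcal E_k)\cdots(\mathcal K+\mathcal E_1)\|\lesssim\theta^k\quad\text{for all }k.$$
*If $s>1$, the same product with $\mathcal L$ in place of $\mathcal K$ has norm $\lesssim s^k$ for $k=O(\log n)$. In that case also $\|u_b\|,\|v_b\|\le C$ and $\|\mathcal Ku_b\|\le n^{-\delta}$.*

Appendix B derives this from the estimate of Stephan and Massoulié [9].

Lemma 2 applies only to uniformly small messages. An error that is small in mean square can still be of order one on some edges, and there the derivative of $f_\omega$ can exceed $|\eta|$. The next lemma, proved in Appendix C, shows that such edges do no harm.

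**Lemma 3.** *Let $s>1$ and $\gamma>0$. Let $Y_0,\dots,Y_J$ be states with $J=O(\log n)$ and $\|Y_k\|_\infty\le n^{-\gamma}$, and let $h_k$ be any orbit of $\Phi$. Put*
$$D=\|h_0-Y_0\|+\sum_{k<J}s^{-k-1}\|\Phi(Y_k)-Y_{k+1}\|.$$
*If $s^JD\le n^{-2\gamma}$, then $\|h_k-Y_k\|\lesssim s^kD$ for $k\le J$, uniformly over all such sequences.*

### D. Collapse of the noise

Let $h_k^\circ$ be the messages obtained from the same start when every $m_k$ is replaced by zero.

**Lemma 4.** *For $1\le k\le R$ we have $\|h_k\|_\infty\lesssim\theta^k$, and $|m_k|\le n^{-1/3}$ with high probability.*

*Proof.* First consider edges whose backward neighborhood of depth $k$ is a tree avoiding the head of the edge. The density bound in (F2), Lemma 1(a) with large $p$, and a union bound give $|h_k^\circ(e)|\lesssim\theta^k$ for all of them.

For any other edge, the surrounding ball contains one cycle. Its computation tree then has at most two messages at each depth that are not of the first kind. By (2),
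$$|h^\circ_k(e)|\lesssim\sum_{j\le k}\tau^j\theta^{k-j}\lesssim\theta^k .$$

Given $G$, the average of the marginals of $h^\circ_k$ has mean $\psi(0)$ by color symmetry. By locality its variance is $\lesssim C^R/n$. Hence $(h_k^\circ,0)$ has defects at most $n^{-2/5}$, and (F4) completes the proof. ∎

The next lemma, proved in Appendix D, identifies what survives the collapse.

**Lemma 5.** *In case (ii) there are deterministic $\nu_n$, bounded away from zero, and independent standard Gaussians $\zeta_1,\dots,\zeta_{r-1}\in E$, independent of $G$, such that with high probability*
$$v_b(h_R)=\nu_nn^{-1/2}s^R\big(\zeta_b+O(n^{-\delta})\big).$$

We now follow the noise beyond the tree-like range. Let $k_1=\lfloor\kappa_1\log n\rfloor$, with $\kappa_1>0$ arbitrarily small compared with $\kappa$.

Multiply the nonlinear parts of $f_\omega$ and $\psi$ by a smooth radial cutoff at scale $\theta^{k_1/2}$. This gives a color-equivariant map $\tilde\Phi$ with $\|D\tilde\Phi-\mathcal L\|\lesssim\theta^{k_1/2}$ everywhere. Define
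$$U_{k_1}=h_{k_1},\qquad U_{k+1}=\tilde\Phi(U_k)-sPU_k .$$

Condition on $G$. By (F4) and Lemma 2, $U_k$ is a Lipschitz function of the initial probability vectors, with constant $\lesssim C^{k_1}\theta^k$. By color symmetry its mean is exactly zero.

An initial law is a bounded perturbation of the uniform law on a convex set, so it satisfies a Poincaré inequality. Lipschitz functions of independent copies therefore have exponential tails, with dimension-free constants [18]. Take a union bound over edges and times, using a slightly smaller $\theta$ to absorb a factor $k$. This gives, for all $k\ge k_1$,
$$\|U_k\|_\infty\lesssim C^{k_1}\theta^k,\qquad |v_b(U_k)|\lesssim n^{-1/2}C^{k_1}\theta^k.\tag{6}$$
The second bound is needed only when $s>1$.

The cutoff is never active. For $k\ge R$ this follows from (6). For $k\le R$, the subtracted terms have sup norm $\lesssim n^{-1/2}C^R$. Induction with (F4) then gives $\|U_k-h_k\|_\infty\le n^{-1/4}$, and Lemma 4 applies. Thus
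$$U_{k+1}=\Phi(U_k)-sPU_k\qquad(k\ge k_1).\tag{7}$$

*Proof of Theorem (i).* Here $P=0$, so $U_k=h_k$ by (7). Use Lemma 4 and (6), and take $\kappa_1$ small. ∎

### E. Growth of the signal

*Proof of Theorem (ii).* Put $A_x=\sum_{b\ge1}\varphi_b(x)\zeta_b$. As $A$ is independent of $G$, we may treat it as fixed when estimating functions of $G$ and $A$.

*Step 1: separating the seed.* For $k_1\le k\le R$, the difference $d_k=h_k-U_k$ satisfies
$$d_{k+1}=(\mathcal L+\mathcal E_k)d_k+sPU_k=\mathcal Kd_k+\mathcal E_kd_k+sPh_k,\qquad\|\mathcal E_k\|\lesssim\theta^k .$$
The first form, with (6) and Lemma 2, gives $\|d_k\|\lesssim n^{-1/2}C^{k_1}s^k$. The same bound then holds for $|v_b(h_k)|$. Since $\kappa_1$ is arbitrary, Lemma 5 gives $\nu_n=n^{o(1)}$.

Iterating the second form and using $\|\mathcal Ku_b\|\le n^{-\delta}$, we find
$$\|d_{R+1}-sPh_R\|\lesssim n^{-1/2}C^{k_1}s^R(\theta^R+n^{-\delta}).$$
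Now fix $\kappa_1$ small. By Lemma 5,
$$\Big\|h_{R+1}-U_{R+1}-\alpha_{R+1}\sum_bu_b\zeta_b\Big\|\le n^{-\delta}\alpha_{R+1}.\tag{8}$$

*Step 2: a local model of the signal.* For $A'\in\mathcal A$, let $V^{(j)}(A')$ be the result of $j$ iterations on $G$ from the messages $h(i\to l)=A'_{x_i}$, with the values of $m$ taken from density evolution. Put $V_k=V^{(R)}(\alpha_{k-R}A)$.

While $|\alpha_{k+1}A|\le\alpha_*$, Lemma 1(b) and (F2) give
$$\|V_k\|\le C\alpha_k,\qquad\|\Phi(V_k)-V_{k+1}\|\le C\alpha_k\big((\theta_1/s)^R+n^{-1/8}\big).\tag{9}$$
Linearizing and using (F4) gives
$$\Big\|V_{R+1}-\alpha_{R+1}\sum_bu_b\zeta_b\Big\|\lesssim C^R\alpha_1^2 .$$

Choose $\gamma>0$ much smaller than all exponents $\delta$ obtained so far. Let $\hat V_k$ be $V_k$ with its messages larger than $n^{\gamma/2}\alpha_k$ set to zero. By the $L^p$ bounds of Lemma 1(b) and by (F2), this affects a fraction $O(n^{-1/4})$ of the edges. Since $\|V_k\|_\infty\lesssim C^R\alpha_k$, we get $\|\hat V_k-V_k\|\le n^{-1/10}\alpha_k$.

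*Step 3: comparison with BP.* Let $k_*$ be the last time with $\alpha_k\le n^{-2\gamma}$. For $R<k\le k_*$ put $Y_k=U_k+\hat V_k$, so that $\|Y_k\|_\infty\le n^{-\gamma}$. By (7), its defect is
$$\big[\Phi(U_k+\hat V_k)-\Phi(U_k)-\Phi(\hat V_k)\big]+sPU_k+\big[\Phi(\hat V_k)-\hat V_{k+1}\big].$$
The first term is $\lesssim\|U_k\|_\infty\alpha_k$ by (F4). By (6) and (9), all three terms are at most $n^{-\delta}\alpha_k$, with $\delta$ independent of $\gamma$. Lemma 3, started from (8), gives $\|h_k-Y_k\|\lesssim n^{-\delta}\alpha_k$. Hence
$$\|h_k-V_k\|\lesssim n^{-\delta}\qquad(R<k\le k_*).$$

*Step 4: the nonlinear regime.* If $\alpha_{k_*+j}\le K$, then $j\le3\gamma\log n/\log s$. By (F2), the sequence $V^{(R+j)}(\alpha_{k_*-R}A)$ has defects $O(n^{-1/4})$. Because $\gamma\ll\delta$, (F4) keeps it within $n^{-\delta/2}$ of $h_{k_*+j}$.

Thus at all times $k>R$ with $\alpha_k\le K$, the marginals are close in mean square to local functions. Applying (F2) and (4) proves the claim for these times. For $k_n\le k\le R$, the empirical law is close to $\pi_k$, and both $\pi_k$ and $\Pi^x(\alpha_kA)$ tend to $\delta_0$. ∎

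## III. Applications

In the first two subsections we take $\lambda=q\int\eta\,d\Lambda$, so that $a=0$. By the Cauchy–Schwarz inequality,
$$s^2\le\rho\,\mathsf S,\qquad \mathsf S=\int\Big(\frac{d\Lambda'}{d\Lambda}\Big)^2d\Lambda .$$
The condition $\mathsf S>1$ is the Kesten–Stigum condition [3, 4]. It is necessary for $\rho<1<s$. In the following models it is also sufficient.

### A. Community detection in unweighted networks

**Corollary 2.** *Consider the block model with $r$ equal groups and edge probabilities $c_{\rm in}/n$ and $c_{\rm out}/n$, and suppose $(c_{\rm in}-c_{\rm out})^2>r^2c$. Give every edge the weight $\operatorname{sign}(c_{\rm in}-c_{\rm out})$.*

*For $q=2$ there is $\beta_R<\beta^*$ such that Corollary 1 applies at every $\beta\in(\beta_R,\beta^*)$, from uniformly random messages. If $c_{\rm in}>c_{\rm out}$, the same holds for every $q$, from any decaying initial law.*

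*Proof.* Here $\eta$ is constant, so $\rho=c\eta^2$ and $s_d=\eta^d(c_{\rm in}-c_{\rm out})/r\ne0$. The hypothesis implies $c>1$. In both cases $|\eta|$ increases from $0$ to $1$ with $\beta$, so $\beta^*$ is finite. At $\beta^*$ we have $s=|c_{\rm in}-c_{\rm out}|/(r\sqrt c)>1$, and the claim follows by continuity. ∎

### B. Mixture model in the sparse regime

Suppose that $q=r$ and $d\Lambda_{\rm in}/d\Lambda_{\rm out}=e^{\beta_N\omega}$ for some $\beta_N>0$. The Gaussian mixture studied in [1, 4], with unit variance and means $\pm\omega_0$, has this form with $\beta_N=2\omega_0$. For that model $\mathsf S=c/c^*$, where $c^*$ is the threshold of [4].

**Corollary 3.** *If $\mathsf S>1$, there is $\beta_R<\beta^*$ such that Corollary 1 applies at every $\beta\in(\beta_R,\beta^*)$. This holds from any initial law if $q=2$, and from any narrow law if $q\ge3$. Unbounded weights must first be clipped at a sufficiently large constant, depending on $\beta$.*

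*Proof.* We have $d\Lambda'/d\Lambda=\eta_{\beta_N}$. Hence $\rho(\beta_N)=\mathsf S>1$ and $\beta^*<\beta_N$. Since $\eta_\beta$ has the sign of $\omega$ and its modulus increases with $\beta$,
$$s(\beta^*)=\int\eta_{\beta^*}\eta_{\beta_N}\,d\Lambda>\rho(\beta^*)=1 .$$
Thus $\rho<1<s$ just below $\beta^*$. By dominated convergence these inequalities survive clipping. The measure $\Lambda'$ has the sign of $\omega$, so $s_d>0$ for odd $d$, which is (5) when $q=2$. ∎

The value of $\beta_N$ need not be known. Both $\beta^*$ and $\lambda$ are determined by the unlabeled weight distribution, and $\beta=(1-\varepsilon)\beta^*$ works for all small $\varepsilon>0$. The conditions used above are open, so estimates of these parameters can be rounded to a fixed grid.

### C. The global field

The choice made in [1] is asymptotically $\lambda=\beta\int\omega\,d\Lambda$. The theorem covers it whenever $|a|<1$. This includes the two-group Gaussian mixture with symmetric clipping, where both choices of $\lambda$ vanish.

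For more colors the choice matters. Since
$$\eta=\frac{\beta\omega}q+\frac{(q-2)\beta^2\omega^2}{2q^2}+O(\beta^3),$$
the choice of [1] gives $a(\beta^*)\to(q-2)/2$ as $c\to\infty$ with the weight law fixed. For $q\ge5$ and large degree, the color proportions are therefore linearly unstable near $\beta^*$, even without planted groups. This is the ferromagnetic instability of the Potts glass [19]. Taking $\lambda=q\int\eta\,d\Lambda$ removes it.

## IV. Conclusions and discussions

We have shown that nonlinear BP, run slightly above the spin-glass temperature, can turn order-one random messages into an informative state anywhere in the Kesten–Stigum region of the models in Sec. III. No spectral initialization or large-degree assumption is needed. When $|s|<1$, and in particular without planted groups, it converges to the paramagnetic point under the same standing assumptions.

Lemma 4 also has a practical consequence. For $\beta<\beta^*$, BP first comes polynomially close to the paramagnetic point, even when communities are detectable. A convergence test with a fixed tolerance will therefore stop too early on a large enough graph.

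We have not treated the endpoint $\beta=\beta^*$, sequential updates, or the behavior more than a bounded number of iterations after the signal becomes macroscopic. We also do not determine for which $q\ge3$ the uniform initial law is decaying.

## References

1. C. Shi, Y. Liu and P. Zhang, *Weighted community detection and data clustering using message passing*, arXiv:1801.09829.
2. A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).
3. S. Heimlicher, M. Lelarge and L. Massoulié, arXiv:1209.2910.
4. A. Saade, M. Lelarge, F. Krzakala and L. Zdeborová, Proc. ISIT (2016).
5. E. Mossel, J. Neeman and A. Sly, Probab. Theory Relat. Fields **162**, 431 (2015).
6. L. Massoulié, Proc. STOC (2014); E. Mossel, J. Neeman and A. Sly, Combinatorica **38** (2018).
7. F. Krzakala et al., Proc. Natl. Acad. Sci. USA **110**, 20935 (2013).
8. C. Bordenave, M. Lelarge and L. Massoulié, Ann. Probab. **46**, 1 (2018).
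9. L. Stephan and L. Massoulié, Math. Stat. Learn. **5** (2022), arXiv:2004.07408.
10. E. Abbe and C. Sandon, Comm. Pure Appl. Math. **71** (2018).
11. E. Mossel, J. Neeman and A. Sly, Ann. Appl. Probab. **26** (2016); Q. Yu and Y. Polyanskiy, IEEE Trans. Inf. Theory **70** (2024).
12. S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer, arXiv:2611.25157.
13. A. Coja-Oghlan, E. Mossel and D. Vilenchik, Combin. Probab. Comput. **18** (2009).
14. G. Li, W. Fan and Y. Wei, Proc. Natl. Acad. Sci. USA **120** (2023).
15. E. Abbe, arXiv:1703.10146.
16. P. Zhang and C. Moore, Proc. Natl. Acad. Sci. USA **111**, 18144 (2014).
17. G. Birkhoff, Trans. Amer. Math. Soc. **85**, 219 (1957).
18. M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
19. D. Elderfield and D. Sherrington, J. Phys. C **16**, L497 (1983).
20. L. Stephan and L. Massoulié, *Robustness of spectral methods for community detection*, Proc. COLT (2019).
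21. T. Łuczak, Combinatorica **11**, 295 (1991).
22. Y. Rinott and V. Rotar, J. Multivariate Anal. **56**, 333 (1996).

## Appendix A: Deriving the estimates for density evolution

Let $h_k,h'_k$ be two solutions of density evolution on the same tree, and put $\Delta_k=h_k-h_k'$ and $M_k=(\mathbb E_x\Delta_k)_x$. Let $N_p$ denote the $L^p$ norm, maximized over the root label. For $p=2$ we use the Euclidean norm on $E$.

Fix an even $p\ge4$ with $q^2c\tau^p\le\theta^p/2$, and put $\epsilon_k=N_p(h_k)+N_p(h'_k)$. Then
$$M_{k+1}=QM_k+O(\epsilon_kN_p(\Delta_k)),\tag{A1}$$
$$N_2(\Delta_{k+1})^2\le\rho N_2(\Delta_k)^2+C|M_{k+1}|^2+C\epsilon_kN_p(\Delta_k)^2,\tag{A2}$$
$$N_p(\Delta_{k+1})^p\le\tfrac12\theta^pN_p(\Delta_k)^p+C_pN_2(\Delta_k)^p.\tag{A3}$$
Here $Q$ acts as $a$ on constant families and as $s$ on $\mathcal A$.

Equations (A1) and (A2) follow from the mean and variance of a compound Poisson sum, together with
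$$|f_\omega(h)-f_\omega(h')-\eta\Delta|\le C\min(1,|h|+|h'|)\,|\Delta| .$$
For (A3), let $S$ be the difference of two coordinates of $\Delta_{k+1}$, with cumulants $c_j$. Expand $\mathbb ES^p$ in cumulants and bound $c_3,\dots,c_{p-1}$ by interpolation between $c_2$ and $c_p$. Young's inequality gives
$$\mathbb ES^p\le2c_p+C_p(|c_1|+\sqrt{c_2})^p .$$
By (2), $c_p\le c\tau^pN_p(\Delta_k)^p$ and $|c_1|+\sqrt{c_2}\le CN_2(\Delta_k)$. Summing over pairs of coordinates gives (A3).

We use these recursions through one induction. Let $\vartheta\ge\theta$ and $N_p(\Delta_0)\le C\alpha$. Suppose that $|M_j|\le C\alpha\vartheta^j$ for $j\le k$, and that $\epsilon_jN_p(\Delta_j)^2\le\alpha^2\vartheta^{2j}$ for $j<k$. Then (A2) gives $N_2(\Delta_j)=O(\alpha\vartheta^j)$, and (A3) gives
$$N_p(\Delta_k)\le K\alpha\vartheta^k,\tag{A4}$$
with $K$ independent of $k$. Given (A4) at earlier times, the second supposition holds as long as $\epsilon_j\le K^{-2}$. So only the means need to be checked. Once $N_2$ is bounded, (A3) bounds all higher moments.

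*Part (a).* Take $h'=0$ and $\vartheta=\theta$. The means vanish by symmetry, so (A4) holds once $N_p(h_0)$ is small. This covers narrow laws.

For $k\ge1$ all moments of $\pi_k$ are bounded uniformly in $k$. A decaying law therefore eventually has small $N_p$, and the same bound applies from then on. If $q=2$, then $|f_\omega(h)|\le|\eta||h|$ by (2), so each iteration multiplies the variance by at most $\rho$.

*Part (b).* Take $h_0=A_x$, $h'=0$, $\alpha=|A|$ and $\vartheta=s$. By (A1),
$$M_k=s^kA+O(K^2s^{2k}\alpha^2),$$
and the induction closes when $\alpha_*$ is small.

Next take $h'_0\sim T\delta_{A/s}$ and $\vartheta=\theta_1$. Now $M_0=O(\alpha^2)$ and $\epsilon_j=O(s^j\alpha)$. Hence
$$|M_k|\le Cs^k\alpha^2+CK\sum_{j<k}s^{k-j}(s^j\alpha)(\alpha\theta_1^j)\le CK\alpha_*\,\alpha\theta_1^k,$$
and the induction closes again. ∎

## Appendix B: Deriving the linear estimates

The definitions of $B$ and $y_{b,j}$ make sense for any bounded nonzero weight function $w(\omega)$ in place of $\eta$. Put $\mu_0=\int w\,d\Lambda$ and $\mu_b=\int w\,d\Lambda'$ for $b\ge1$. Also put
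$$\rho_w=\int w^2d\Lambda,\qquad\theta_w=\max(\sqrt{\rho_w},\sup|w|),\qquad I=\{b:|\mu_b|>\theta_w\}.$$
We use the following estimate, established in the proof of Theorem 2 of [9]. The unweighted case is in [8].

> For each sufficiently small $\kappa'>0$ and $\ell=\lfloor\kappa'\log n\rfloor$, with high probability, $\|B^\ell z\|\le(\log n)^C\theta_w^\ell\|z\|$ for all $z$ such that $y_{b,\ell}(z)=0$ for every $b\in I$.

If $I$ is empty, apply the result to the disjoint union of $G$ with an independent graph that has an outlier and no larger $\theta_w$.

By (F2), for $j\le3R$,
$$\|B^{j+1}\chi_b-\mu_bB^j\chi_b\|+\|y_{b,j+1}-\mu_by_{b,j}\|\le C\rho_w^{j/2},\tag{B1}$$
$$y_{b,j}(\chi_{b'})=\mu_b^{j+1}\delta_{bb'}+O(n^{-1/4}).\tag{B2}$$
Indeed, on the tree the first vector in (B1) is $B^j$ applied to conditionally independent centered variables. The second term reduces to the first, since $y_{b,j}$ is the inner product with $w$ times the edge reversal of $B^j\chi_b$.

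Given $z$, choose $t_b$ so that $z-\sum_{b\in I}t_b\chi_b$ satisfies the orthogonality conditions. By (B1) and (B2),
$$t_b=\mu_b^{-\ell-1}y_{b,\ell}(z)+O(n^{-1/5}\|z\|)=O(\|z\|).$$
Therefore
$$\Big\|B^\ell z-\sum_{b\in I}\mu_b^{-\ell-1}y_{b,\ell}(z)B^\ell\chi_b\Big\|\lesssim\theta_w^\ell\|z\|.\tag{B3}$$

*Proof of Lemma 2.* Take $w=\eta$ and $\kappa'\ll\kappa$. Let $(z_k,m_k)=\mathcal L^k(z,m)$ with $\|(z,m)\|=1$. Then
$$z_k=B^kz-\lambda\sum_{j<k}m_jB^{k-1-j}\chi_0,\tag{B4}$$
and (B2) gives, for $k\le\ell$,
$$qm_{k+1}=y_{0,k}(z)-\lambda\sum_{j\le k}m_j\mu_0^{k-j}+O(n^{-1/5}).\tag{B5}$$
Subtract $\mu_0$ times the same equation at time $k-1$ and use (B1). This gives $m_{k+1}=am_k+O(\rho^{k/2})$, so $m_k=O(\theta^k)$.

If $|\mu_0|\le\theta$, then $\|B^j\chi_0\|=O(\theta^j)$. The sum in (B4) and any $b=0$ term of (B3) are then $\lesssim\theta^\ell$.

If $|\mu_0|>\theta$, then $B^j\chi_0=\mu_0^{j-\ell}B^\ell\chi_0+O(\rho^{j/2})$ by (B1). By (B5), those two terms combine to
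$$\mu_0^{-\ell-1}(qm_{\ell+1}+\lambda m_\ell)B^\ell\chi_0+O(\ell\theta^\ell)=O(\ell\theta^\ell).$$
In both cases, (B1) identifies the terms with $b\ge1$ as $s^\ell Pz+O(\theta^\ell)$. Thus
$$\|\mathcal L^\ell-s^\ell P\|\lesssim\theta^\ell.\tag{B6}$$

For $s>1$, (B1) and (B2) give $\|u_b\|,\|v_b\|\le C$. They also show that $\mathcal Lu_b-su_b$, $\mathcal Ku_b$ and $P\mathcal K$ have norm at most $n^{-\delta}$, with $\delta$ independent of $\kappa'$. We use the identity
$$\mathcal K^k=\mathcal L^k-s\sum_{j<k}\mathcal L^{k-1-j}P\mathcal K^j .$$
Induction with (F4) gives $\|\mathcal K^k-\mathcal L^k+s^kP\|\le n^{-\delta/2}$ for $1\le k\le\ell$.

Apply (B6) with a smaller $\theta$. We obtain $\|\mathcal K^\ell\|\le\theta'^\ell$ for some $\theta'<\theta$, and $\|\mathcal L^\ell\|\le Cs^\ell$ if $s>1$. Split any $k$ into blocks of length $\ell$ and a remainder. Since $\kappa'$ is arbitrary, $\|\mathcal K^k\|\lesssim\theta'^k$ for all $k$, and $\|\mathcal L^k\|\lesssim s^k$ for $k=O(\log n)$.

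Finally, suppose the powers of an operator are bounded by $M\vartheta^k$. Expanding a product of $k$ perturbed copies bounds it by $M(\vartheta+Mn^{-\gamma})^k$. ∎

## Appendix C: Deriving the nonlinear stability estimate

Put $w=|\eta|+\varepsilon$, with $\varepsilon$ so small that $\theta_w<1$ and $\tau_1=\tau+\varepsilon<1$. Let $W$ be the non-backtracking operator with weights $w$. There is a constant $y_*>0$ such that, whenever $|h'|\le y_*$,
$$|f_\omega(h)-f_\omega(h')|\le F_\omega(|h-h'|),\qquad F_\omega(y)=\begin{cases}wy,&y\le y_*,\\ \min(\tau y,C),&y>y_*.\end{cases}$$
Let $\ell=\lfloor\kappa'\log n\rfloor$ with $\kappa'\ll\gamma$. We write $e'\to e$ when $e'$ enters the update of $e$.

**Claim.** *Let $y_0\ge0$ be supported on $O(n^{1-\gamma})$ edges, and suppose*
$$0\le y_{k+1}(e)\le\sum_{e'\to e}F_{\omega_{e'}}(y_k(e')).$$
*Then $\|y_k\|\lesssim\|y_0\|$ for $k\le\ell$.*

*Proof.* By (F1), all vectors below are supported on at most $n^{1-\gamma/2}$ edges. On such vectors the outliers of $W$ are negligible, an idea also used in robust recovery [20].

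Indeed, (F1) and the Cauchy–Schwarz inequality give $|y_{b,j}(z)|\lesssim C^jn^{-\gamma/4}\|z\|$ for the functionals in (B3). Hence $W^{\ell'}$ does not increase the norm of such vectors when $\ell'$ is any small multiple of $\log n$. Splitting into these blocks gives
$$\|W^kz\|\lesssim\|z\|\qquad(k\le\ell).\tag{C1}$$

Let $z_k=W^ky_0$ and $\bar y=(1-\tau_1)y_*/2$. Let $Z$ be the set of tails of edges with $z_k(e)>\bar y$ for some $k\le\ell$. By (C1), $|Z|\lesssim n\|y_0\|^2$.

We enlarge $Z$ by a closure argument of the kind used in [21]. Whenever a non-backtracking walk of length at most $2\ell$ leaves the current set and returns to it, add the nodes of one such excursion. Each addition brings at most $2\ell$ nodes and raises the number of edges minus the number of nodes by at least one. After $t\le4|Z|+1$ additions, (F3) gives
$$t-|Z|\le C_{\gamma/3}\,(|Z|+2\ell t)/\log n .$$
For small $\kappa'$ the process therefore stops with $t\le4|Z|$. The final set $\bar Z$ has size $\lesssim n\|y_0\|^2$.

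Call $(e,k)$ *clean* if every non-backtracking walk of at most $k+1$ edges ending with $e$ has all its tails outside $\bar Z$. By induction on $k$, a clean pair satisfies $y_k(e)\le z_k(e)\le\bar y$.

If the tail of $e$ is outside $\bar Z$, at most one predecessor $(e',k-1)$ is not clean. Two such predecessors would give a walk of the kind excluded by the closure. Consequently
$$y_k(e)\le\tau_1y_{k-1}(e')+\bar y .$$

For $k\ge1$ all entries are $O(\log n)$, and at time $0$ the entries with tail outside $\bar Z$ are at most $\bar y$. Iterating the last inequality shows that $y_k(e)\le y_*$, unless the tail of $e$ lies within distance $C\log\log n$ of $\bar Z$. By (F1), the number of these exceptional edges is $\lesssim n\|y_0\|^2$.

Since $F_\omega$ is bounded, it follows that $y_{k+1}\le Wy_k+b_k$ with $\|b_k\|\lesssim\|y_0\|$. The claim now follows from (C1). ∎

*Proof of Lemma 3.* Consider a block of $\ell$ steps that starts with $h=Y+d$ and $\|d\|\le n^{-\gamma}$. Obtain $d'$ from $d$ by deleting the messages larger than $n^{-\gamma/2}$. There are $O(n^{1-\gamma})$ of them.

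Let $h'_k$ and $Y'_k$ be the exact orbits from $Y+d'$ and from $Y$. By (F4), both stay below $n^{-\gamma/4}$ in sup norm during the block. Lemma 2 then gives $\|h'_k-Y'_k\|\lesssim s^k\|d\|$.

Let $h''_k$ start from $Y+d$ but use the values of $m$ from $h'$. The claim applies to $y_k=|h''_k-h'_k|$, so $\|h''_k-h'_k\|\lesssim\|d\|$. This difference is supported on at most $n^{1-\gamma/2}$ edges. The defects of $h''$, which lie only in the $m$-coordinate, are therefore $\lesssim n^{-\gamma/4}\|d\|$. By (F4), the exact orbit from $Y+d$ stays within $\|d\|$ of $h''$.

Also by (F4), $\|Y'_k-Y_k\|$ is $\lesssim C^\ell$ times the sum of the defects of $Y$ in the block.

There are $O(1)$ blocks, so induction over them gives $\|h_k-Y_k\|\lesssim C^\ell s^kD$. For small $\kappa'$ this is at most $n^{-\gamma}$, as the induction requires. Since $\kappa'$ can be arbitrarily small, the lemma follows. ∎

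## Appendix D: Deriving the Gaussian seed

*Removing the global field.* Expand $v_b(h_R)$ in the variables $m_j$ around zero, for $b\ge1$. Each first-order coefficient is an average of $\varphi_b(x_i)$ times a local function whose tree law does not depend on $x_i$. By (F2) it is $O(n^{-1/4})$. The second derivatives are $\lesssim C^R$. Since $|m_j|\le n^{-1/3}$ by Lemma 4,
$$|v_b(h_R)-v_b(h_R^\circ)|\lesssim n^{-7/12}.$$
It therefore suffices to study $\xi_b=\sqrt n\,s^{-R}v_b(h_R^\circ)$.

*Normal approximation.* Given $G$, the vector $\xi=(\xi_b)_{b\ge1}$ is a sum of $n$ centered terms, each $\lesssim n^{-1/2}C^R$. These terms have a dependency graph of degree $\lesssim C^R$.

The conditional covariance is an average of local functions, so it is within $n^{-1/4}$ of its tree value. That value is invariant under permutations of labels and of colors, which act irreducibly on $\mathcal A$. It therefore equals $\nu_n^2I$ for some $\nu_n$.

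We show below that $\nu_n$ is bounded away from zero. The normal approximation of [22], for bounded locally dependent vectors, then has error $\lesssim n^{-1/2}C^R$ uniformly over convex sets. Partitioning space into small cubes couples $\xi/\nu_n$ to a standard Gaussian $\zeta$ with error $n^{-\delta}$. The conditional law of $\zeta$ does not depend on $G$, so $\zeta$ is independent of $G$.

*A transfer operator.* It remains to show that the nonlinear collapse does not erase the signal. Let $\Omega=\{h\in E+iE:|\operatorname{Im}h|<\varepsilon\}$. By (2) and the bounds on derivatives, for small $\varepsilon$ the maps $f_\omega$ extend holomorphically to $\Omega$ and send it into one compact subset of $\Omega$.

Let $\mathcal H$ be the Banach space of bounded, holomorphic, color-equivariant maps $g:\Omega\to E+iE$. With $X_k\sim\pi_k$, define
$$\mathcal Tg(h)=\int g(f_\omega(h))\,d\Lambda',\qquad\mathcal T_kg(h)=\int\mathbb E\,g(f_\omega(h)+X_k)\,d\Lambda' .$$
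The operator $\mathcal T$ is compact by Montel's theorem. Cauchy's estimate and Lemma 1(a) give $\|\mathcal T_k-\mathcal T\|\le CK_1\theta^k$.

Every $g\in\mathcal H$ vanishes at $0$, and $Dg(0)$ is a scalar. If the Taylor series of $g$ starts in degree $d$, then $\mathcal T$ multiplies that leading term by $s_d$. For $d\ge2$ we have $|s_d|\le\rho<1$, because $|\Lambda'|\le\Lambda$. Hence $s$ is a simple dominant eigenvalue, and $s^{-k}\mathcal T^k$ converges in norm to $g\mapsto Dg(0)\,g_*$ for some $g_*\ne0$.

Since $\mathbb EX_R=0$, the function $\mathcal T_R\,\mathrm{id}=\int f_\omega\,d\Lambda'$ lies in $\mathcal H$ and has derivative $s$ at $0$. The perturbations $\mathcal T_k-\mathcal T$ are summable. Therefore the limits
$$g^{(j)}=\lim_{R\to\infty}s^{-(R-j)}\,\mathcal T_{j+1}\cdots\mathcal T_R\,\mathrm{id}$$
exist and satisfy $g^{(j)}=g_*+O(K_1\theta^j)$.

We claim that $g=g^{(0)}$ is nonzero. For a narrow law this holds because $K_1$ is small. Otherwise, $g=s^{-j}\mathcal T_1\cdots\mathcal T_jg^{(j)}$ with $g^{(j)}\neq0$ for large $j$, so it suffices to show that each $\mathcal T_k$ is injective.

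The operator $\mathcal T_k$ is convolution with $\pi_k$ followed by $\mathcal T$. The law $\pi_k$ is compound Poisson, that is, a convolution exponential, so it has a finite signed convolution inverse. The operator $\mathcal T$ is injective by (5) and the leading-term calculation. When $q=2$, equivariant maps are odd, so only odd $d$ occur. This proves the claim.

Since $g$ is analytic and $\pi_0$ has a density, $\int|g|_2^2\,d\pi_0>0$.

*Lower bound on the variance.* Consider the test statistic
$$S=n^{-1/2}\sum_{i\to j}\varphi_1(x_i)\,g(h_0(i\to j)),$$
which satisfies $\mathbb E[|S|_2^2\mid G]\le C$ with high probability. By (F2), $\mathbb E[\xi_1\cdot S\mid G]$ can be computed on the tree, up to $o(1)$.

On the tree it is a sum over paths of length $2R+1$, from an initial message to the root. Summing over the labels on a path gives a factor $\Lambda'(d\omega)$ for each edge. By the Poisson property, the other branches add an independent field $X_k\sim\pi_k$ at the $k$th nonlinear step, whatever the labels are. The $R+1$ linear steps in $v_1$ contribute $s^{R+1}$, which cancels its normalization. Hence
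$$\mathbb E[\xi_1\cdot S\mid G]=\int g\cdot\big(s^{-R}\mathcal T_1\cdots\mathcal T_R\,\mathrm{id}\big)\,d\pi_0+o(1)\longrightarrow\int|g|_2^2\,d\pi_0>0 .$$
By the Cauchy–Schwarz inequality, $\nu_n$ is bounded away from zero. This proves Lemma 5. ∎
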